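# One agent generically suffices for Nash equilibrium seeking in connected monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudogradient and replicator dynamics can cycle in merely monotone games, and the usual remedies change the algorithm of every agent. We show that one model-free scalar filter, used by one agent, can make all agents converge. For unconstrained monotone games with $C^2$ costs, this holds globally for generic coordinate gains whenever the interaction graph at some Nash equilibrium (NE) is connected. For replicator dynamics in generic zero-sum network games, global convergence holds if and only if each connected group of agents who randomize at the NE contains a filter. The main tool is a theorem that turns linear stability of a regular NE into global stability under an arithmetic nonresonance condition, which cannot be dropped. Finally, we give two payoff-based versions: an extremum seeking scheme with semi-global practical convergence when the NE is unique, and bandit exponential weights with almost sure convergence in the network games.

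## I. Introduction

Energy markets, communication networks and robotic teams consist of agents with coupled costs who adapt their decisions from local measurements. If the game is merely monotone, the simplest adaptation rules may oscillate around a NE forever. Better rules exist, but their guarantees assume that everybody adopts them, and in a noncooperative system nobody can enforce this. We therefore ask what one agent can achieve alone, without a model of the game, while the others keep their standard rules.

*Literature review:* Standard extremum seeking for games [2] approximates the pseudogradient flow and fails on a bilinear example [1]. Similarly, replicator dynamics are recurrent in zero-sum network games with an interior NE [3], [4], and multiplicative weights move away from interior equilibria of zero-sum games [5].

Krilašević and Grammatico [1] obtain convergence of extremum seeking in monotone games by giving every decision variable a filter state. Their scheme builds on the golden ratio and heavy anchor dynamics [6], [7], whose mirror descent version is due to Gao and Pavel [8]. Regularized and anchored methods with bandit or noisy feedback [9]–[11] also prescribe the rule of every agent. One-sided modifications are known for two-player zero-sum games [12], [13]. For many players, Toonsi and Shamma [14] stabilize a mixed NE locally, with compensators that depend on the game.

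Damping through a few coordinates is a classical idea [15]. The difficulty is to exclude oscillations that those coordinates do not see. For Euclidean dynamics, persistent oscillations are known to be linear: see [16] for contraction semigroups and [17] for saddle flows. Replicator oscillations are nonlinear. For the related Lotka–Volterra systems, the graph reduction rules of [18], [19] propagate stationarity from a node that has only one undetermined neighbor. They do not exclude cancellations between several neighbors.

*Contribution:* We keep the filter of [1], [7], [8] and remove almost all of its copies.

- At a regular, nonresonant NE of a monotone game, we prove that linear stability implies global stability, for any mixture of pseudogradient and replicator agents (Theorem 1).
- We deduce that one filter suffices in connected unconstrained games with generic gains (Theorem 2). We also determine exactly where filters are needed in generic zero-sum network games, for any graph and any numbers of actions (Theorem 3).
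- We transfer these results to extremum seeking, when the NE is unique, and to exponential weights in the network games (Theorems 4 and 5).

The purely Euclidean part of Theorem 1 is close to [16], [17]. The replicator part needs a different argument. A hidden oscillation of least entropy would force the entropy to be constant along an algebraic curve, and residues rule this out. To our knowledge, these are the first global convergence results on general networks in which a single model-free agent departs from the standard dynamics.

*Notation:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\|x\|_P^2=x^\top Px$, and $\mathbf 1$ is the vector of ones. A property is *generic* if it holds outside the zero set of a nonzero real polynomial, hence on an open dense set of full measure.

## II. Problem statement

Each agent $i\in\{1,\dots,N\}$ chooses $u_i\in\Omega_i$ to minimize $J_i(u_i,u_{-i})$. For a *free agent*, $\Omega_i=\mathbb R^{m_i}$. For a *simplex agent*, $\Omega_i$ is the probability simplex in $\mathbb R^{m_i}$. Let $\Omega=\prod_i\Omega_i\subseteq\mathbb R^m$ and $F=\operatorname{col}(\nabla_{u_i}J_i)_i$.

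**Standing Assumption 1 (Regularity).** Each $J_i$ is of class $C^2$ on $\mathbb R^m$.

**Standing Assumption 2 (Monotonicity and existence).** For all $u,v\in\Omega$, $\langle F(u)-F(v),u-v\rangle\ge0$. The game has a NE.

Thus $u^*$ is a NE if and only if $\langle F(u^*),u-u^*\rangle\ge0$ on $\Omega$. In that case
$$\langle F(u),u-u^*\rangle\ge\langle F(u^*),u-u^*\rangle\ge0\qquad\forall u\in\Omega.\tag{1}$$

The *standard dynamics* are
$$\dot u_i=-G_i(u_i)F_i(u).\tag{2}$$
For a free agent, $G_i=\Gamma_i$ is a positive diagonal gain matrix. For a simplex agent, $G_i=\gamma_i(\operatorname{diag}(u_i)-u_iu_i^\top)$ with $\gamma_i>0$, which gives the replicator equation. We write $G=\operatorname{diag}(G_i)_i$, and $G=\Gamma$ when all agents are free.

Fix a NE $u^*$, and let $S_i=\{k:u^*_{ik}>0\}$ for each simplex agent. Define
$$\Omega^*=\{u\in\Omega: u_{ik}>0\text{ for }k\in S_i\},\qquad \Phi=\{u\in\Omega^*:u_{ik}=0\text{ for }k\notin S_i\}.$$
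The set $\Omega^*$ contains all completely mixed profiles. The face $\Phi$ is relatively open in an affine space $u^*+E$. Let $\Pi$ be the orthogonal projection onto $E$. Then $\Pi F(u^*)=0$. For $u\in\Phi$, the matrix $G(u)$ is positive semidefinite with range $E$, so $G(u)=G(u)\Pi$. Finally, let
$$A=DF(u^*),\qquad L=G(u^*)A.$$

**Definition 1 (Regular NE).** The NE $u^*$ is *regular* if $\Pi A$ is injective on $E$, and $F_{ik}(u^*)>\min_lF_{il}(u^*)$ for every simplex agent $i$ and every $k\notin S_i$.

**Definition 2 (Nonresonant NE).** The NE $u^*$ is *nonresonant* if, in every integer relation
$$\sum_{i\text{ simplex}}\ \sum_{k\in S_i}\nu_{ik}\,u^*_{ik}/\gamma_i=0,$$
each $\nu_{ik}$ is independent of $k$.

For any fixed gains, almost every point of a face satisfies Definition 2.

## III. Unilateral Nash equilibrium seeking

Let $C\in\mathbb R^{q\times m}$ be a matrix in which each row involves the coordinates of only one agent. We call such agents *anchored*. For a positive diagonal matrix $B$, consider
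$$\dot z=B(Cu-z),\qquad \dot u=-G(u)\big[F(u)+C^\top(Cu-z)\big].\tag{3}$$
An anchored agent filters a linear function of its own decision, and every other agent follows (2). With free agents, $C=I$ and $B=\Gamma$, system (3) is the reduced system of [1]. We are mainly interested in $q=1$.

The dynamics preserve $\Omega$ and the supports of the simplex agents. Linearizations are taken within the affine hull of $\Omega\times\mathbb R^q$.

### A. From linear to global stability

We use the following observability condition at $u^*$.

**(O)** No eigenvector $v$ of $L$ with a nonzero imaginary eigenvalue satisfies $Cv=0$.

A solution of $\dot v=-Lv$ that is bounded on $\mathbb R$ is a finite sum $\sum_\lambda e^{-\lambda t}v_\lambda$, with $\lambda$ imaginary and $Lv_\lambda=\lambda v_\lambda$. Hence (O) gives
$$\dot v=-Lv,\quad v\text{ bounded on }\mathbb R,\quad Cv\text{ constant}\quad\Longrightarrow\quad v\text{ constant}.\tag{4}$$

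**Theorem 1.** *Let $u^*$ be a NE.*

1. *If all agents are free and (O) holds, then every solution of (3) converges to a point $(\bar u,C\bar u)$, where $\bar u$ is a NE.*
2. *If $u^*$ is regular, then (O) holds if and only if the linearization of (3) at $(u^*,Cu^*)$ is Hurwitz.*
3. *If $u^*$ is regular and nonresonant and (O) holds, then $(u^*,Cu^*)$ is locally exponentially stable and attracts every solution starting in $\Omega^*\times\mathbb R^q$.*

The proof uses the function
$$H(u)=\sum_{i\text{ free}}\tfrac12\|u_i-u_i^*\|^2_{\Gamma_i^{-1}}+\sum_{i\text{ simplex}}\frac1{\gamma_i}\sum_{k\in S_i}u^*_{ik}\log\frac{u^*_{ik}}{u_{ik}}.$$
It is nonnegative on $\Omega^*$, vanishes only at $u^*$, and has compact sublevel sets. A direct computation gives $G(u)\nabla H(u)=u-u^*$.

The first lemma is a form of the classical rigidity behind [16]: where a monotone game does not dissipate, it agrees with its linearization.

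**Lemma 1.** *Let $u=u^*+w\in\Phi$ and $\langle F(u),w\rangle=0$. Then $\Pi F(u^*+sw)=s\,\Pi Aw$ for all $s\in[0,1]$.*

*Proof.* Put $f=\Pi F$, which is monotone on $\Phi$. For $y\in\Phi$, the function
$$s\mapsto\langle f(y)-sf(u),\,y-u^*-sw\rangle$$
is affine, because $\langle f(u),w\rangle=0$. It is nonnegative at $s=0$ and $s=1$, hence on $[0,1]$. Take $y=u^*+sw+\tau e$ with $e\in E$, divide by $\tau$, and let $\tau\downarrow0$. Since $e$ is arbitrary, $f(u^*+sw)=sf(u)$. Differentiating at $s=0$ gives $f(u)=\Pi Aw$. ∎

The second lemma uses the fact that $H$ is transcendental while its gradient is rational. Taking residues of logarithmic differentials is a standard device in functional transcendence; see [20].

**Lemma 2.** *Let $u^*$ be nonresonant and let $\mathcal Y\subseteq\Phi$ be semialgebraic. Then the decisions of the simplex agents take only finitely many values on the set of minimizers of $H$ over $\mathcal Y$.*

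*Proof.* Every semialgebraic set is a finite disjoint union of analytic submanifolds, each of which is the image of an open cube under an analytic semialgebraic diffeomorphism [21, Prop. 2.9.10]. We call these sets cells.

Decompose $\mathcal Y$ into cells $Y$. Every minimizer belongs to one of the critical sets
$$Y^{\rm cr}=\{u\in Y:\nabla H(u)\perp T_uY\}.$$
These sets are semialgebraic, because $\nabla H$ is rational. Decompose them into cells again. It suffices to show that the simplex decisions are constant on each of the resulting finitely many cells.

Two points of such a cell are joined inside it by an analytic semialgebraic arc $c(s)$, and $\frac{d}{ds}H(c(s))=0$. The coordinates of $c$ are algebraic functions of $s$. They generate a finite extension of $\mathbb C(s)$, which is the field of meromorphic functions of a compact connected Riemann surface. On this surface,
$$dP=\sum_{i\text{ simplex}}\ \sum_{k\in S_i}\frac{u^*_{ik}}{\gamma_i}\,\frac{dc_{ik}}{c_{ik}},$$
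where the meromorphic function $P$ is the quadratic part of $H$ evaluated on $c$.

An exact differential has no residues. Therefore, at every point $p$ of the surface,
$$\sum_{i,k}\frac{u^*_{ik}}{\gamma_i}\operatorname{ord}_p(c_{ik})=0.$$
By nonresonance, $\operatorname{ord}_p(c_{ik})=\operatorname{ord}_p(c_{il})$ for all $k,l\in S_i$. Thus $c_{ik}/c_{il}$ has no poles and is constant. Since $\sum_{k\in S_i}c_{ik}=1$, the decision $c_i$ is constant. ∎

*Proof of Theorem 1.*

**Step 1: limit sets.** Let $V(u,z)=H(u)+\frac12\|z-Cu^*\|^2_{B^{-1}}$. Along (3),
$$\dot V=-\langle F(u),u-u^*\rangle-\|Cu-z\|^2\le0.\tag{5}$$
By LaSalle's principle, each solution starting in $\Omega^*\times\mathbb R^q$ has a nonempty compact invariant limit set in $\Omega^*\times\mathbb R^q$, on which both terms of (5) vanish.

Along a trajectory in this set, $z=Cu$. Hence $\dot z=0$ and $Cu$ is constant. Moreover $u\in\Phi$. This is trivial when all agents are free, and it follows from (1) when $u^*$ is regular. By Lemma 1, the trajectory satisfies
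$$\dot u=X(u):=-G(u)A(u-u^*),\qquad CX(u)=0,\qquad Q(u):=\langle A(u-u^*),u-u^*\rangle=0.\tag{6}$$

If all agents are free, then $v=u-u^*$ solves $\dot v=-Lv$, so it is constant by (4). The limit set therefore contains a point $(\bar u,C\bar u)$ with $F(\bar u)=0$. The function $V$ centered at $\bar u$ is nonincreasing and tends to zero along a subsequence. This proves part 1.

**Step 2: linearization.** From now on, let $u^*$ be regular. The coordinates $u_{ik}$ with $k\notin S_i$ contribute the eigenvalues $-\gamma_i(F_{ik}(u^*)-\min_lF_{il}(u^*))<0$. On the invariant subspace $E\times\mathbb R^q$, the linearization is
$$\dot v=-G(u^*)\big[Av+C^\top(Cv-\zeta)\big],\qquad\dot\zeta=B(Cv-\zeta).$$
Let $(v,\zeta)$ be an eigenvector with eigenvalue $\lambda$. With $G(u^*)$ inverted on $E$ and Hermitian norms,
$$\operatorname{Re}\lambda\,\big(\|v\|^2_{G(u^*)^{-1}}+\|\zeta\|^2_{B^{-1}}\big)=-\operatorname{Re}(\bar v^\top Av)-\|Cv-\zeta\|^2\le0.$$
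If $\operatorname{Re}\lambda=0$, then $\zeta=Cv$, $\lambda\zeta=0$, $Lv=-\lambda v$ and $v\ne0$. Regularity excludes $\lambda=0$, so $Cv=0$ and (O) fails. Conversely, if $v$ violates (O), then $(v,0)$ is an eigenvector with an imaginary eigenvalue. This proves part 2.

**Step 3: there are no small hidden oscillations.** Assume (O). Let $\mathcal D$ be the set of points of $\Phi$ at which $CX$, $Q$ and all their iterated Lie derivatives along $X$ vanish. These functions are polynomials, so $\mathcal D$ is closed in $\Phi$. By Hilbert's basis theorem, it is semialgebraic.

Trajectories of $X$ are analytic. Hence $\mathcal D$ consists exactly of the points of $\Phi$ whose trajectories satisfy (6). Along them $\dot H=-Q=0$, so they are bounded and stay in $\mathcal D$ for all $t\in\mathbb R$. By Steps 1 and 2, part 3 follows once we show that
$$\mathcal D=\{u^*\}.\tag{7}$$

We first show that $u^*$ is isolated in $\mathcal D$. Otherwise there are trajectories $u^n(t)$ in $\mathcal D$ with $H(u^n(t))\equiv h_n>0$ and $h_n\to0$. On $\Phi\cap\{H\le1\}$, the function $H$ is bounded above and below by positive multiples of $\|u-u^*\|^2$. Thus $v^n=(u^n-u^*)/\sqrt{h_n}$ is bounded, and bounded away from zero, uniformly in $n$ and $t$. Moreover, $\dot v^n=-G(u^n)Av^n$ and $Cv^n$ is constant.

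By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a nonzero bounded solution of $\dot v=-Lv$ in $E$, with $Cv$ constant. By (4), $Lv=0$. Hence $\Pi Av=0$, which contradicts regularity.

**Step 4: there are no large hidden oscillations.** Suppose that $\mathcal Y=\mathcal D\setminus\{u^*\}$ is nonempty. By Step 3, the sets $\mathcal Y\cap\{H\le h\}$ are compact, so $H$ attains its minimum on $\mathcal Y$. Since $H$ is conserved, the whole trajectory $u(t)$ through a minimizer consists of minimizers. By Lemma 2 and continuity, every simplex agent is stationary along it.

Consequently $G(u(t))$ is a constant matrix $G^0$. The velocity $w=\dot u$ is bounded and satisfies $\dot w=-G^0Aw$ and $Cw=0$.

For a simplex agent, $w_i\equiv0$, so $(Aw)_i\in\ker G^0_i=\ker G_i(u^*_i)$. For a free agent, $G^0_i=G_i(u_i^*)$. Therefore $\dot w=-Lw$. By (4), $w$ is constant, and it is zero because $u$ is bounded. Then $\Pi A(u-u^*)=0$, and regularity gives $u=u^*$. This contradiction proves (7). ∎

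### B. Unconstrained games

The *graph* of a square matrix $A$ joins two distinct coordinates $j,l$ if $A_{jl}\ne0$ or $A_{lj}\ne0$.

**Theorem 2.** *Let all agents be free, let the graph of $DF(u^*)$ be connected at some NE $u^*$, and let $C\neq0$. In particular, $C$ may be a single row. Then, for generic positive diagonal $\Gamma$ and every $B$, the decisions in (3) converge to a NE from every initial condition.*

The game need not be generic, and its NE need not be unique. The theorem follows from part 1 of Theorem 1 and the next lemma. The lemma resembles structural observability [22], but only the gains vary.

**Lemma 3.** *Let $A+A^\top\succeq0$, and suppose that every connected component of the graph of $A$ contains the index of a nonzero column of $C$. Then $(\Gamma A,C)$ satisfies (O) for generic positive diagonal $\Gamma$.*

*Proof.* Suppose that $\Gamma Av=\lambda v$ and $Cv=0$, where $v\ne0$ and $\lambda\ne0$ is imaginary. Then $\bar v^\top Av=\lambda\bar v^\top\Gamma^{-1}v$ is imaginary, so $(A+A^\top)v=0$.

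Let $\Sigma$ be the support of $v$. Then $v$ belongs to
$$W_\Sigma=\{w\in\mathbb C^\Sigma: Cw=0,\ (Aw)_j=(A^\top w)_j=0\text{ for all }j\notin\Sigma\}.$$
This subspace does not depend on $\Gamma$. It is a proper subspace of $\mathbb C^\Sigma$: either an edge leaves $\Sigma$, or $\Sigma$ is a union of components and contains a nonzero column of $C$. Moreover,
$$\frac1{\Gamma_{jj}}=\frac{(Av)_j}{\lambda v_j},\qquad j\in\Sigma.$$
The right-hand sides are $|\Sigma|$ rational functions on $\mathbb C\times\mathbb P(W_\Sigma)$, which has dimension at most $|\Sigma|-1$. They are therefore algebraically dependent.

Thus the gains satisfy a nontrivial polynomial equation determined by $A$, $C$ and $\Sigma$. Take a nonzero real or imaginary part of this polynomial, and multiply over the finitely many sets $\Sigma$. ∎

For analytic games there is a converse that needs no genericity: if anchoring fails, then every other behavior of the anchored agents fails too.

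**Proposition 1.** *Let all agents be free and let $F$ be real analytic. Let $C$ select all coordinates of a set $\mathcal K$ of agents. Suppose that some solution of (3) does not converge to a NE. Then there is a nonconstant complex affine function $\eta$ of the other agents' decisions that vanishes at every NE, and whose modulus is conserved when those agents follow (2), whatever the agents in $\mathcal K$ do.*

*Proof.* By Step 1, there is a nonconstant bounded solution $w(t)=u(t)-u^*$ of $\dot w=-\Gamma Aw$ to which Lemma 1 applies, with $Cw$ constant. By analyticity, $F(u^*+sw)=sAw$ for all real $s$.

For any $y$, the affine function $s\mapsto\langle F(y)-sAw,y-u^*-sw\rangle$ is then nonnegative on $\mathbb R$. Its slope vanishes:
$$w^\top F(y)=-(Aw)^\top(y-u^*).$$
This identity extends to the complex span of the trajectory. The span contains an eigenvector $v$ of $\Gamma A$ with imaginary eigenvalue $\lambda\neq0$ and $Cv=0$.

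Put $\eta(y)=v^\top\Gamma^{-1}(y-u^*)$. Then $v^\top F(y)=-\lambda\eta(y)$, so $\eta$ vanishes at every NE. Since $v$ vanishes on $\mathcal K$, we obtain $\dot\eta=\lambda\eta$ for any behavior of these agents. ∎

### C. Zero-sum network games

Let all agents be simplex agents, placed at the vertices of a simple graph, with costs
$$J_i(u)=u_i^\top\Big(\sum_jM_{ij}u_j+b_i\Big),\qquad M_{ji}=-M_{ij}^\top,\tag{8}$$
where $M_{ij}=0$ unless $\{i,j\}$ is an edge. Then $F(u)=Mu+b$ with $M$ skew-symmetric.

Each anchored agent uses one row of $C$, with pairwise distinct entries on its own actions, for example $(1,2,\dots,m_i)$. The *mixing graph* of a NE is the subgraph induced by the agents with $|S_i|\ge2$.

**Theorem 3.** *Fix the graph, the numbers of actions, the gains, $B$ and $C$. For generic $(M,b)$, the game (8) has a unique NE $u^*$, this NE is regular, and the following are equivalent.*

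- *(a) Every solution of (3) with completely mixed $u(0)$ converges to $(u^*,Cu^*)$.*
- *(b) Every connected component of the mixing graph contains an anchored agent.*

*When they hold, the linearization is Hurwitz and all of $\Omega^*\times\mathbb R^q$ is attracted.*

For generic games on the complete graph, any one agent who randomizes at the NE is therefore enough. For generic games on a connected graph with a completely mixed NE, any one agent is enough.

*Proof.* Fix supports $(S_i)_i$, which determine $E$, $\Pi$ and $\Phi$. Call $(M,b)$ *bad* if it has a NE with these supports that is not regular. If the supports satisfy (b), also call it bad if such a NE violates (O) or (7). We show that the bad parameters lie in the zero set of a nonzero polynomial.

**Step 1: regularity and nonresonance.** Fix $M$. A NE in $\Phi$ satisfies $\Pi b=-\Pi Mu^*$. If $\Pi M$ is singular on $E$, this confines $b$ to a null set. Otherwise $\Pi b\mapsto u^*$ is an affine bijection from $E$ onto the affine hull of $\Phi$, so null sets of $u^*$ correspond to null sets of $b$.

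An integer vector that is not constant on some $S_i$ defines, through Definition 2, a nonconstant affine function on $\Phi$. Hence the resonant points form a null set.

For $k\notin S_i$, changing $b_{ik}$ shifts $F_{ik}(u^*)$ without changing $u^*$. Ties with unused actions therefore also occur only on a null set.

**Step 2: observability.** Suppose that the supports satisfy (b). We may assume that the mixing graph has no isolated vertex, since otherwise $\Pi M$ is singular on $E$ for every $M$. Keep one row of $C$ for each component. This only makes (O) harder to satisfy.

Fix $u^*\in\Phi$ and write $G(u^*)=RR^\top$, where $R$ is block diagonal with full column rank. Each retained row of $C$ is nonconstant on the corresponding support, so its product with $R$ is nonzero. After rotating the blocks of $R$, every row of $\hat C=CR$ is a nonzero multiple of a coordinate vector.

Condition (O) for $(L,C)$ is equivalent to (O) for $(\hat M,\hat C)$, where $\hat M=R^\top MR$. The linear map $M\mapsto\hat M$ is onto the space $\hat{\mathcal M}$ of skew-symmetric matrices with the block pattern of the mixing graph.

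For almost every $\hat M\in\hat{\mathcal M}$, all permitted entries are nonzero, so Lemma 3 applies. Thus $(\Lambda^2\hat M,\hat C)$ satisfies (O) for almost every positive diagonal $\Lambda$. So does $(\Lambda\hat M\Lambda,\hat C)$, because the two matrices are conjugate by $\Lambda$ and $\ker\hat C$ is invariant under $\Lambda$.

By Fubini's theorem, some fixed $\Lambda$ works for almost every $\hat M$. Since $\hat M\mapsto\Lambda\hat M\Lambda$ is an automorphism of $\hat{\mathcal M}$, condition (O) holds for almost every $M$.

This is true for each $u^*\in\Phi$. By Fubini's theorem and Step 1, the parameters $(M,b)$ with a NE in $\Phi$ violating (O) form a null set. The proof of Theorem 1 gives (7) whenever regularity, nonresonance and (O) hold. Hence the bad set is null.

**Step 3: the bad set is algebraically small.** The Lie derivatives defining $\mathcal D$ are polynomials jointly in $(M,u^*,u)$. By Hilbert's basis theorem, finitely many of them suffice for all parameters. The bad set is therefore semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic null set lies in the zero set of a nonzero polynomial. We multiply these polynomials over the finitely many choices of supports.

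Outside the resulting zero set, every NE is regular. Moreover, (b) implies (O) and (7), and hence (a) and the last assertion of the theorem.

For uniqueness, let $\bar u$ be another NE. By (1) and regularity, $\bar u-u^*\in E$. The set of NE is convex, so the midpoint of $\bar u$ and $u^*$ is a NE in $\Phi$. Hence $\Pi M(\bar u-u^*)=0$ and $\bar u=u^*$.

**Step 4: necessity of (b).** Let $\mathcal K$ be a component with no anchored agent. Let $H_{\mathcal K}$ be its part of $H$, and let $\rho=\sum_i\sum_{k\notin S_i}u_{ik}$. Skew-symmetry gives
$$\dot H_{\mathcal K}=-\sum_{i\in\mathcal K}\langle u_i-u_i^*,F_i(u^*)\rangle-\sum_{i\in\mathcal K,\,j\notin\mathcal K}\langle u_i-u_i^*,M_{ij}(u_j-u_j^*)\rangle.$$
All neighbors of $\mathcal K$ are pure at $u^*$, so $|\dot H_{\mathcal K}|\le c_1\rho$ for a constant $c_1$. On a sufficiently small sublevel set of $V$, regularity gives $\dot\rho\le-c_2\rho$ with $c_2>0$. This set is forward invariant, so there
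$$H_{\mathcal K}(t)\ge H_{\mathcal K}(0)-(c_1/c_2)\rho(0).$$
The right-hand side is positive on a nonempty open set of completely mixed initial conditions. Thus (a) fails. ∎

**Remark 1.** Few filters can mean slow convergence. For (8), the linearization on $E\times\mathbb R^q$ has trace $-\operatorname{tr}(CG(u^*)C^\top)-\operatorname{tr}B$. With one filter and bounded parameters, its slowest decay rate is therefore $O(1/\dim E)$. We claim no rate that is uniform over games.

## IV. Zeroth-order Nash equilibrium seeking

In this section the agents measure only their own costs, except in part 1 of Theorem 5. We write $y=(u,z)$, $y^*=(u^*,Cu^*)$, and $f$ for the right-hand side of (3).

### A. Extremum seeking

Let $\mu(t)\in\mathbb R^m$ have entries $\sin(\omega_jt+\theta_j)$, with distinct frequencies $\omega_j>0$. A free agent plays $x_i=u_i+a\mu_i$. A simplex agent plays
$$x_i=(1-2am_i)u_i+a(2\cdot\mathbf 1+P_i\mu_i),\qquad P_i=I-\mathbf 1\mathbf 1^\top/m_i,$$
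which is feasible when $2am_i\le1$. With $\tilde F_i=\frac2aJ_i(x)\mu_i$, the algorithm is
$$\dot z=\varepsilon B(Cu-z),\qquad\dot u=-\varepsilon G(u)\big[\tilde F+C^\top(Cu-z)\big].\tag{9}$$
A free agent that is not anchored runs the standard scheme of [2].

**Theorem 4.** *Suppose that $y^*$ attracts all of $\Omega^*\times\mathbb R^q$ under (3), as in Theorem 2 with a unique NE or in Theorem 3 under (b). For all $\Delta\ge\nu>0$, there are $T,a^*>0$ with the following property. For each $a\in(0,a^*)$ and all sufficiently small $\varepsilon>0$, every solution of (9) with $V(y(0))\le\Delta$ satisfies*
$$V(y(t))\le V(y(0))+\nu\quad\text{for }t\ge0,\qquad V(y(t))\le\nu\quad\text{for }t\ge T/\varepsilon.$$

*Proof.* By (5) and Dini's theorem, there is $T>0$ such that the time-$T$ map of (3) sends $\{V\le\Delta\}$ into $\{V\le\nu/4\}$.

Put $P_i=I$ for free agents. The matrix $2\mu\mu^\top$ has mean $I$. On the compact set $\{V\le2\Delta\}$, Taylor's formula therefore gives
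$$\tilde F_i=P_iF_i(u)+r_i(u,t)+O(a).$$
Here $r_i$ is a trigonometric polynomial in $t$ with zero mean, whose coefficients have $C^1$ norm $O(1/a)$. Also $G_iP_i=G_i$.

In the time $\tau=\varepsilon t$, we have $dy/d\tau=O(1/a)$. Integration by parts shows that the integral of $G(u)r$ over any subinterval of $[0,T]$ is $O(\varepsilon/a^2)$. Let $\bar y$ solve (3) with the same initial condition. By Grönwall's inequality,
$$\|y(\tau)-\bar y(\tau)\|=O(a+\varepsilon/a^2)\qquad\text{on }[0,T],$$
uniformly in the phases, for as long as $V(y)\le2\Delta$.

Choose $a$ and then $\varepsilon$ so that this implies $|V(y)-V(\bar y)|\le\nu/4$. The solution then cannot leave $\{V\le2\Delta\}$. It satisfies $V\le V(y(0))+\nu/4$ on $[0,T]$, and $V\le\nu/2$ at $\tau=T$. Repeating the argument on successive intervals proves both bounds. ∎

### B. Exponential weights

For the game (8), consider
$$u^{n+1}_{ik}\propto u^n_{ik}\exp(-\gamma_i\alpha_ng^n_{ik}),\qquad z^{n+1}=z^n+\alpha_nB(Cu^n-z^n),\tag{10}$$
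where $g^n=\hat F^n+C^\top(Cu^n-z^n)$. Agents that are not anchored run ordinary exponential weights.

Under *bandit feedback*, each agent independently draws an action $k$ from $p_i^n=(1-\delta_n)u_i^n+\delta_n\mathbf 1/m_i$ and observes only its realized cost $\ell_i^n$. It sets $\hat F^n_i=(\ell_i^n/p^n_{ik})e_k$.

**Theorem 5.** *Consider a generic game as in Theorem 3, and suppose that (b) holds.*

1. *Let $\hat F^n=F(u^n)$. For every compact set of initial conditions in $\Omega^*\times\mathbb R^q$, all sufficiently small constant steps give geometric convergence to $y^*$.*
2. *Under bandit feedback with $\alpha_n=n^{-3/4}$ and $\delta_n=n^{-1/3}$, we have $y^n\to y^*$ almost surely from every initial condition in $\Omega^*\times\mathbb R^q$.*

*Proof.* For part 1, the update is smooth in $(y,\alpha)$ and fixes $y^*$ for every $\alpha$. On compact sets it has the form
$$y^+=y+\alpha f(y)+O(\alpha^2\|y-y^*\|).$$
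For small $\alpha$, a quadratic Lyapunov function of the Hurwitz linearization contracts by a factor $1-c\alpha$ on a sublevel set that does not depend on $\alpha$. The flow of (3) carries the given compact set into the interior of this sublevel set in a common finite time. By the discrete Grönwall inequality, so do the iterates when $\alpha$ is small.

For part 2, the sequence $z^n$ is bounded, since its update is eventually a coordinatewise convex combination of $z^n$ and $Cu^n$. Writing $\mathbb E_n$ for conditional expectation,
$$\mathbb E_n\hat F^n=F(u^n)+O(\delta_n),\qquad\mathbb E_n\|\hat F^n\|^2=O(1/\delta_n).$$
For a probability vector $u$, we have $\log\sum_ku_ke^{-g_k}\le-\langle u,g\rangle+\frac12\|g\|^2$. The computation in (5) then gives
$$\mathbb E_nV(y^{n+1})\le V(y^n)+O(\alpha_n\delta_n+\alpha_n^2/\delta_n).$$
The error terms are summable. By the supermartingale convergence theorem, $V(y^n)$ converges almost surely to a finite limit $V_\infty$.

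The softmax map has bounded second derivatives. Hence $y^{n+1}=y^n+\alpha_nf(y^n)+\xi^n$, where $\xi^n$ is the sum of two terms: a martingale difference of variance $O(\alpha_n^2/\delta_n)$, and a term of expected norm $O(\alpha_n\delta_n+\alpha_n^2/\delta_n)$. Thus $\sum_n\xi^n$ converges almost surely.

For bounded iterates with $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and convergent $\sum_n\xi^n$, the limit set is invariant under the flow of $f$ [23, Prop. 4.1, Thm. 5.7]. Here the limit set is a compact subset of $\{V=V_\infty\}$, and every trajectory in it converges to $y^*$. Therefore $V_\infty=0$. ∎

## V. Examples

### A. The bilinear game

In the first example of [1], $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. For any gains, the eigenvectors of $\Gamma A$ have no zero entry. By Theorems 1 and 4, extremum seeking converges semi-globally and practically if either agent adds a filter.

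### B. A chain of five agents

Let $J_i=u_i(u_{i+1}-u_{i-1})$ with $u_i\in\mathbb R$ for $i=1,\dots,5$, and $u_0=u_6=0$.

Suppose first that agent 1 is anchored. An eigenvector with $v_1=0$ has $v_2=0$, and so on along the chain. Thus (3) converges for all gains.

Now suppose that only agent 3 is anchored. An eigenvector with $v_3=0$ and a nonzero eigenvalue has $v_2=v_4\ne0$. The two outer pairs must then oscillate at the same frequency, so (O) holds exactly when $\Gamma_1\Gamma_2\ne\Gamma_4\Gamma_5$. When equality holds there is a periodic solution, and by Proposition 1 no strategy of agent 3 can remove it. Genericity is therefore needed in Theorem 2.

## VI. Conclusion

Convergence in merely monotone games does not require all agents to change their algorithms. In connected unconstrained games with generic gains, one scalar filter suffices. In generic zero-sum network games, one filter for each component of the mixing graph is necessary and sufficient. Both conclusions have payoff-based counterparts. How the convergence rate depends on the number and placement of the filters remains open.

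## Appendix

### A. On the resonant case

We show that part 3 of Theorem 1 is false without nonresonance.

Take six agents with two actions each and unit gains. Put $\xi_i=u_{i1}-u_{i2}$ and $J_i=-\xi_i(W\xi)_i$, where $W$ is skew-symmetric. This is a game of the form (8), and (2) becomes
$$\dot\xi_i=(1-\xi_i^2)(W\xi)_i.$$
Agent 6 is anchored, with $Cu=\xi_6$.

Let $\operatorname{sn}$ be the Jacobi elliptic function with modulus $\kappa\in(\sqrt8/3,1)$ and real period $4K$. Put $\tau=4K/3$ and $s=\operatorname{sn}\tau$. Then
$$s=\operatorname{sn}(2K/3)>\operatorname{sn}(K/2)=\big(1+\sqrt{1-\kappa^2}\big)^{-1/2}>\sqrt3/2.$$
Up to skew-symmetry, let the nonzero entries of $W$ be
$$W_{12}=W_{23}=W_{31}=\frac1{2s},\qquad W_{45}=1,\qquad W_{63}=1,\qquad W_{64}=-s.$$
The graph is connected and has exactly one perfect matching, so the Pfaffian of $W$ is nonzero. Hence the NE $\xi=0$ is regular. It is resonant, since all its probabilities equal $1/2$.

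To check (O), let $w$ be an eigenvector of $W$ with $w_6=0$ and a nonzero eigenvalue. Its restriction to $\{1,2,3\}$ is either zero or an eigenvector for $\pm\mathrm i\sqrt3/(2s)$ with no zero entry. Its restriction to $\{4,5\}$ is either zero or an eigenvector for $\pm\mathrm i$ with no zero entry. These eigenvalues differ, so exactly one restriction is nonzero. This contradicts $(Ww)_6=w_3-sw_4=0$. Thus (O) holds, and the NE is locally exponentially stable.

Nevertheless, (3) has the completely mixed periodic solution
$$\xi_j=\kappa s\operatorname{sn}(t+j\tau)\quad(j=1,2,3),\qquad\xi_4=\kappa\operatorname{sn}t,\qquad\xi_5=\kappa\operatorname{sn}(t+K),\qquad\xi_6=z=0.$$
Indeed, $(W\xi)_6=\xi_3-s\xi_4=0$. The other five equations follow from the addition formula
$$\big(1-\kappa^2\operatorname{sn}^2h\,\operatorname{sn}^2t\big)\big(\operatorname{sn}(t+h)-\operatorname{sn}(t-h)\big)=2\operatorname{sn}h\,\frac{d}{dt}\operatorname{sn}t,$$
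applied with $h=\tau$ and $h=K$, together with $\operatorname{sn}(t+2K)=-\operatorname{sn}t$.

The two groups thus cancel exactly at a finite amplitude, although they cannot cancel at small amplitudes. Regularity and the Hurwitz property persist under small changes of $b$. By Theorem 1, every sufficiently small change of $b$ that makes the NE nonresonant restores global convergence.
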